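# Superlinear Acceleration of Douglas Rachford Splitting on Randomly Perturbed Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a sum of two closed proper convex functions on $\mathbb R^N$, perturbed by a shift and a linear term. No smoothness or growth condition is assumed. We give a randomized restart method built from Douglas Rachford steps of a fixed size. For almost every perturbation that admits a primal-dual solution, its residual after $k$ steps is almost surely at most $k^{-(1/2-o(1))k}$. In every dimension, the exponent $1/2$ is the best that can be guaranteed by methods that use function values, gradients, and resolvents with bounded step sizes. For Gaussian perturbations we also prove a non-asymptotic bound, whose overhead is polynomial in the dimension, the distance to the solution, the inverse noise level and the inverse failure probability. The method stores an $N\times N$ matrix, and its advantage appears at high accuracy.

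## 1 Introduction

Splitting methods are most useful when an objective consists of two non-differentiable pieces that are easy to handle separately. This is also the case in which acceleration is least understood. We study

**Problem 1.** *minimize* $F(\lambda)=H(\lambda-a)-\langle c,\lambda\rangle+G(\lambda)$,

where $H$ and $G$ are closed, proper and convex on $\mathbb R^N$. The vectors $a$ and $c$ perturb the data. In a conic program, they change the right-hand side and the cost.

For $a=c=0$, the manuscript [1] accelerates Douglas Rachford splitting (DRS) to the rate $O(1/k^2)$ when both gradients are Lipschitz and the step size is small. For non-differentiable problems it proposes a restart rule. An extrapolated step is kept if a residual falls by a factor $\eta$, and otherwise the method returns to DRS. No rate is obtained in that case.

We ask how small $\eta$ can be made, with a suitable extrapolation, while restarts remain rare. For almost all data, $\eta$ can tend to zero roughly like $k^{-1/2}$. In place of smoothness we use the following model, where $\tau>0$ is the fixed step size.

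**Assumption 1.** The vectors $a$ and $\tau c$ are independent with law $\mathcal N(0,2s^2I)$, where $0<s\le1$.

We prove three results.

- **Polynomial overhead (Theorem 1).** Under Assumption 1, outside an event of probability $p$, suppose that DRS has a fixed point within distance $R\ge1$ of the start. Then a factor $\eta\le1/2$ can be gained $n$ times with $n+\tilde O(\mathrm{poly}(NR/(sp))\,\eta^{-2})$ DRS steps.
- **Superlinear rate (Theorem 2).** For almost every $(a,c)$ for which a fixed point exists, the residual after $k$ steps is almost surely at most $k^{-(1/2-o(1))k}$. The method needs no problem constants.
- **Optimality (Theorem 3).** No method that uses values, gradients and resolvents with step sizes at most $\tau$ can guarantee an exponent larger than $1/2$.

### 1.1 Terminology and Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $s_{\min}$ for the least singular value. The closed ball is $B(z,\rho)$, the volume of a set $Q$ is $|Q|$, and $\operatorname{avg}$ denotes a mean with respect to volume. The letter $C$ denotes absolute constants, and $\tilde O$ hides logarithms. The resolvent of $G$ is
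$$J_{\tau G}(z)=\arg\min_\lambda\ \tau G(\lambda)+\tfrac12\|\lambda-z\|^2 .$$

### 1.2 Douglas Rachford Splitting

We use the form of DRS that does not require gradients [2].

**Algorithm 1** `DRSstep`$(z)$

1. $\lambda=J_{\tau G}(z)$
2. $\lambda^{1/2}=a+J_{\tau H}(2\lambda-z+\tau c-a)$
3. **return** $z^+=z-r(z)$, where $r(z)=\lambda-\lambda^{1/2}$

Cost is measured in DRS steps, that is, in evaluations of $r$.

### 1.3 Optimality Conditions and Residuals

The two resolvents produce $g\in\partial G(\lambda)$ and $h\in\partial H(\lambda^{1/2}-a)-c$ with
$$r(z)=\lambda-\lambda^{1/2}=\tau(g+h).$$
Thus $r$ measures both primal and dual error. If $r(z^\star)=0$, then $J_{\tau G}(z^\star)$ solves Problem 1, and we call $(a,c)$ *solvable*. For example, every $(a,c)$ is solvable if $H$ is finite and $G$ has bounded domain.

The following facts are standard [2, 3]. Both $r$ and $I-r$ are firmly nonexpansive, so they are monotone and $1$-Lipschitz. The zeros of $r$ form a convex set. If it is nonempty, DRS converges to a zero, its residual norms do not increase, and every zero $z^\star$ satisfies
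$$\|z^+-z^\star\|^2\le\|z-z^\star\|^2-\|r(z)\|^2. \tag{1}$$

Under Assumption 1 we always condition on $d=\tau c-a$. Then
$$r=r_0-a,\qquad a\sim\mathcal N(\bar a,s^2I), \tag{2}$$
where $\bar a=-d/2$ and $r_0$ is a fixed firmly nonexpansive map. Our estimates are uniform in $d$. The starting point $z_0$ is fixed in advance, as are $R\ge1$ and $p\in(0,1)$.

## 2 Optimal Splitting Methods

### 2.1 Momentum

Rates of order $1/k^2$ for DRS and ADMM are proved in [1, 4, 5] under smoothness or strong convexity. Without such hypotheses, Kim [6] obtains a residual of order $1/k$. This is optimal for general nonexpansive maps in high dimension [7].

### 2.2 Newton and Anderson Extrapolation

Safeguarded Anderson acceleration of DRS converges globally [8]. The methods closest to ours are those of [9, 10], which combine splitting with quasi-Newton directions. Their superlinear convergence is local and needs differentiability and nonsingularity hypotheses at the limit. Nonsmooth Newton methods need semismoothness and generalized Jacobians [11].

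Explicit local rates of the form $(\mathrm{const}/k)^{k/2}$ are known for quasi-Newton methods on strongly convex functions with regular Hessians [12, 13].

### 2.3 Random Data

Smoothed analysis was introduced in [14] and is studied for continuous optimization in [15]. For first-order methods, bounds of the form $\mathrm{poly}\cdot\log(1/\varepsilon)$ are known for perturbed matrix games [16] and random linear programs [17].

For arbitrary convex functions, Mignot's theorem [18] makes the solution map differentiable almost everywhere. It supplies no modulus for the remainder, and hence no explicit superlinear rate.

### 2.4 The Present Method

We do not estimate the distance to a limiting Jacobian. Instead we count the scales at which an affine model of $r$ must be replaced. At relative accuracy $\delta$, this happens about $\delta^{-2}$ times. A run of $k$ steps can therefore afford $\delta\approx k^{-1/2}$.

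## 3 Preliminary Results

Let $f:\mathbb R^N\to\mathbb R^N$ be Lipschitz. Let $D_\rho(z)$ be the matrix with columns $(f(z+\rho e_k)-f(z))/\rho$, and put
$$E_\rho(z,x)=f(x)-f(z)-D_\rho(z)(x-z).$$
We measure two defects of this affine model:
$$\alpha_\rho(z)^2=\rho^{-2}\operatorname*{avg}_{x\in B(z,\rho)}\|E_\rho(z,x)\|^2,$$
$$\beta_\rho(z)=\Big(\rho^{-1}\min_{\|u\|=1}\|f(z+\rho u)-f(z)\|-s_{\min}(D_\rho(z))\Big)_+ .$$
The second is needed because a mean over a ball can miss a single bad direction.

Call $(\rho_j)_{j\ge1}$ *lacunary* if $\rho_1\le1$ and $0<\rho_{j+1}\le\rho_j/2$. For such a sequence, define
$$b_j=\alpha_{\rho_j}^2+\beta_{\rho_j}^2+\|D_{\rho_j}-D_{\rho_{j+1}}\|_F^2,\qquad \Theta=\sum_j b_j .$$
The first lemma is a variant of Dorronsoro's estimate [19].

**Lemma 1.** *If $f$ is Lipschitz with compact support, then $\int\Theta\le CN^5\int\|\nabla f\|_F^2$.*

*Proof.* Fix $\xi$ with $\|\xi\|\le2N$. The map $f\mapsto E_\rho(\cdot,\cdot+\rho\xi)$ has Fourier multiplier
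$$m(\omega)=e^{i\rho\langle\omega,\xi\rangle}-1-\sum_k\xi_k(e^{i\rho\omega_k}-1).$$
Put $t=\rho\|\omega\|$. The linear terms cancel, so $|m|\le3N^2t^2$. Also $|m|\le6N^2$. Hence
$$|m|/\rho\le6N^2\|\omega\|\min(t,1/t).$$
Along a lacunary sequence, the squares of $\min(t,1/t)$ sum to at most $8/3$. Plancherel's theorem gives
$$\sum_j\rho_j^{-2}\int\|E_{\rho_j}(w,w+\rho_j\xi)\|^2\,dw\le96N^4\int\|\nabla f\|_F^2. \tag{3}$$
Averaging over $\|\xi\|\le1$ bounds the $\alpha$ terms.

Column $k$ of $D_\rho$ has multiplier $\omega_k\psi(\rho\omega_k)$, where $\psi(t)=(e^{it}-1)/t$. We have $|\psi(t)-i|\le|t|/2$ and $|\psi(t)|\le\min(1,2/|t|)$. Splitting at $|\rho_j\omega_k|=1$ gives
$$\sum_j|\psi(\rho_j\omega_k)-\psi(\rho_{j+1}\omega_k)|^2\le C.$$
Plancherel's theorem now bounds the matrix differences.

For the $\beta$ terms, choose measurably a unit vector $u_w$ with $\|D_\rho(w)u_w\|=s_{\min}(D_\rho(w))$. For every $w$,
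$$\beta_\rho(z)\le\rho^{-1}\|E_\rho(w,z+\rho u_w)-E_\rho(w,z)\|+\|D_\rho(z)-D_\rho(w)\|_F .$$
Column $k$ of $D_\rho(z)-D_\rho(w)$ is $(E_\rho(w,z+\rho e_k)-E_\rho(w,z))/\rho$. Therefore
$$\rho^2\beta_\rho(z)^2\le4\sum_{h=u_w,e_1,\dots,e_N}\big(\|E_\rho(w,z+\rho h)\|^2+\|E_\rho(w,z)\|^2\big).$$
Average over $w\in B(z,N\rho)$, integrate in $z$, and exchange the integrals. For fixed $w$, each of $z$ and $z+\rho h$ ranges over a ball of radius $N\rho$ inside $B(w,(N+1)\rho)$. The ratio of these volumes is at most $e$. Thus
$$\int\beta_\rho^2\le CN\operatorname*{avg}_{\|\xi\|\le N+1}\rho^{-2}\int\|E_\rho(w,w+\rho\xi)\|^2\,dw .$$
Summing over the scales and using (3) completes the proof. □

The solution of Problem 1 may concentrate on an exponentially small part of a ball. We therefore need an exponential tail bound.

**Lemma 2.** *If $f$ is $1$-Lipschitz and $Q_0$ is a cube of side at least $2$, then*
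$$|\{z\in Q_0:\Theta(z)>t\}|\le Ce^{-t/(CN^8)}|Q_0|.$$

*Proof.* Bisect $Q_0$ repeatedly, cycling through the coordinates. The resulting binary tree of boxes is measure-isomorphic to the dyadic intervals, so the John–Nirenberg inequality [20] holds on it with absolute constants. It states that if each box $Q$ has a constant $c_Q$ with $\operatorname{avg}_Q|\Theta-c_Q|\le M$, then
$$|\{z\in Q_0:|\Theta(z)-\operatorname{avg}_{Q_0}\Theta|>t\}|\le Ce^{-t/(CM)}|Q_0|.$$

Let $Q$ have shortest side $\ell$, so that its diameter is at most $2\ell\sqrt N$. Each of the three quantities squared in $b_j$ is at most $2\sqrt N$ and is $4\sqrt N/\rho_{j+1}$-Lipschitz in $z$. We divide the indices into three groups.

*Indices with $\rho_{j+1}\ge\ell$.* Their sum oscillates on $Q$ by at most $CN^{3/2}\ell\sum\rho_{j+1}^{-1}\le CN^{3/2}$. Take $c_Q$ to be its value at the center $z_Q$.

*Indices with $\rho_{j+1}<\ell$ and $\rho_j>\ell/N$.* There are at most $2+\log_2N$ of these, and each contributes at most $12N$.

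*Indices with $\rho_j\le\ell/N$.* Enlarge $Q$ by $\ell/N$ on every side to obtain $Q'$, and by $2\ell/N$ to obtain $Q''$. Then $|Q''|\le e^4|Q|$. Put
$$\tilde f=\big(1-N\operatorname{dist}(\cdot,Q')/\ell\big)_+\,(f-f(z_Q)).$$
For these indices, $f$ and $\tilde f$ have the same $b_j$ on $Q$. The function $\tilde f$ is supported in $Q''$, and $\|\nabla\tilde f\|_F\le4N^{3/2}$. By Lemma 1, the mean over $Q$ of this part of the sum is at most $CN^8$.

We may therefore take $M=CN^8$. For $Q_0$ the first group is empty, so also $\operatorname{avg}_{Q_0}\Theta\le CN^8$. □

Now take $f=r$ and fix a lacunary sequence. At a zero $z^\star$, write $D_j,\alpha_j,\beta_j$ for the quantities at scale $\rho_j$. Define
$$V_n=\max\sum_q\|D_{j_q}-D_{i_q}\|^2,$$
where the maximum is over all families $1\le i_1<j_1\le i_2<j_2\le\dots\le n$.

**Lemma 3.** *Under Assumption 1, outside an event of probability $2p$, every zero $z^\star\in B(z_0,R)$ satisfies, for all $n$,*
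$$\sum_j(\alpha_j^2+\beta_j^2)+V_n\le CN^9\ln^3\frac{4nNR}{sp}. \tag{4}$$

*Proof.* The function $\Theta$ is the same for $r$ and $r_0$, so it does not depend on $a$. Let $Q_0$ be the cube of side $2R$ centered at $z_0$.

A zero lies in a set $A$ exactly when $a\in r_0(A)$. A $1$-Lipschitz map does not increase volume, and the density of $a$ is at most $s^{-N}$. By Lemma 2,
$$\Pr\{\text{some zero in }Q_0\text{ has }\Theta>t\}\le C(2R/s)^Ne^{-t/(CN^8)}.$$
For each $m\ge0$, apply this to the sum $\Theta^{(m)}$ of the subsequence $(\rho_{i2^m})_{i\ge1}$, with failure probability $2^{-m}p$. Outside an event of probability $2p$, for all $m$,
$$\Theta^{(m)}(z^\star)\le CN^8\big(N\ln(2R/s)+m+\ln(1/p)\big).$$
The case $m=0$ bounds the sum in (4).

For $V_n$ we use the Rademacher–Menshov decomposition. An interval in $[1,n]$ with integer endpoints splits into intervals $[i2^m,(i+1)2^m]$, with at most two of each length. Non-overlapping intervals use different pieces. By Cauchy–Schwarz,
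$$V_n\le2(1+\log_2n)\sum_{m\le\log_2n}\Theta^{(m)}(z^\star).\qquad\square$$

## 4 Global Convergence Bounds for Unaccelerated DRS

This section supplies an auxiliary error bound, which controls the cost of a restart. The proof uses Minty's parametrization of a monotone graph and a Gaussian integral related to the Wills functional [21].

It also uses the Hopf–Dunford–Schwartz inequality [22, §VIII.7]. If a strongly continuous semigroup $(P_t)$ of positive operators on $L^1(\nu)$ contracts both the $L^1$ and $L^\infty$ norms, then for $u\ge0$,
$$\nu\Big\{\sup_{T>0}\frac1T\int_0^TP_tu\,dt\ge y\Big\}\le\frac Cy\int u\,d\nu. \tag{5}$$

**Lemma 4.** *Let $\kappa=C_0\sqrt NR/(sp)$, where $C_0$ is a large absolute constant. Under Assumption 1, outside an event of probability $p$, every zero $z^\star\in B(z_0,R)$ satisfies*
$$\|z-z^\star\|\le\kappa\|r(z)\|\qquad\text{for all }z\in B(z^\star,3R). \tag{6}$$

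*Proof.* Translate so that $z_0=0$. Put $\Omega=B(0,4R)$ and $\mu=s/(4R\sqrt N)$, and let $N_\Omega$ be the normal cone of $\Omega$. By Minty's theorem [3], each $x$ has a unique $\zeta(x)\in\Omega$ with
$$\Phi(x):=x-\mu\zeta(x)\in r_0(\zeta(x))+N_\Omega(\zeta(x)).$$
For $z\in\Omega$, put $A=\Phi(x)-a$ and $A'=\mu(\zeta(x)-z)$. Monotonicity gives $\langle A-r(z),A'\rangle\ge0$. Hence
$$\|A+A'\|^2+\|r(z)\|^2\ge\|A\|^2+\|A'+r(z)\|^2,$$
and so
$$\|\Phi(x)-a\|^2\le\|x-a-\mu z\|^2+\|r(z)\|^2. \tag{7}$$

Let $\varphi_t$ be the density of $\mathcal N(0,tI)$, and define
$$u_t(a)=\int\varphi_t(\Phi(x)-a)\,dx .$$
Then $\varphi_{t'}*u_t=u_{t+t'}$. Since $\|\Phi(x)-x\|\le s/\sqrt N$, for $t\ge s^2$ and a standard Gaussian vector $\xi$ we have
$$u_t\le\mathbb E\,e^{\|\xi\|/\sqrt N}\le e\,\mathbb E\,e^{\|\xi\|^2/(4N)}<4. \tag{8}$$

Suppose that $z$ violates (6), and put $\rho=\|z-z^\star\|/\kappa$. Then $\|r(z)\|<\rho\le3R/\kappa$. Follow the polygon through the DRS iterates from $z$ to their limit, and then the segment to $z^\star$. This connected set lies in $\Omega$, and $\|r\|\le2\rho$ on it.

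Let $e$ be the unit vector along $z-z^\star$. For every $h$ between $\mu\langle z^\star,e\rangle$ and $\mu\langle z,e\rangle$, the set contains a point $z'$ with $\mu\langle z',e\rangle=h$. Apply (7) at $z'$, integrate over the hyperplane $\langle x-a,e\rangle=h$, and then integrate in $h$. For $\rho^2\le t\le2\rho^2$, this gives
$$u_t(a)\ge\frac{\exp(-2)\,\mu\kappa\rho}{\sqrt{2\pi t}}\ge\frac{\mu\kappa}{27}. \tag{9}$$

Put $\gamma=N/s^2$, and let $\nu$ have density
$$w=\int_0^\infty\gamma\exp(-\gamma t)\,\varphi_{s^2+t}(\cdot-\bar a)\,dt.$$
Since $\varphi_{s^2+t}\ge\exp(-\gamma t/2)\varphi_{s^2}$, the density of $a$ is at most $\frac32w$. Also $\exp(-\gamma t)\,\varphi_t*w\le w$. Thus (5) applies to $P_tu=\exp(-\gamma t)\,\varphi_t*u$. By (8), $\int u_\epsilon\,d\nu\le4$ for every $\epsilon>0$.

For $C_0\ge5$ we have $2\gamma\rho^2\le1$. If $\rho^2\ge\epsilon$, then (9), with $T=2\rho^2$, yields
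$$\frac1T\int_0^TP_tu_\epsilon(a)\,dt\ge\frac{\mu\kappa}{150}=\frac{C_0}{600p}.$$
By (5), violations with $\rho^2\ge\epsilon$ have probability at most $Cp/C_0$. Let $\epsilon\downarrow0$ and choose $C_0$ large. □

By (1) and (6), a DRS step in $B(z^\star,3R)$ multiplies $\|z-z^\star\|^2$ by at most $1-\kappa^{-2}$. Starting from such a point $z$, DRS therefore reaches residual $\varepsilon$ within
$$1+2\kappa^2\ln_+(\|z-z^\star\|/\varepsilon) \tag{10}$$
steps.

## 5 Fast Douglas Rachford Splitting for Non-Differentiable Problems

We keep the restart structure of [1], but extrapolate by a chord step [23]. A small random displacement allows us to use mean-square estimates at the trial point.

Fix factors $\eta_j\in(0,1/2]$ in advance, and set
$$\rho_0=1,\qquad\rho_j=\eta_j\rho_{j-1},\qquad\bar\eta_n=\min_{j\le n}\eta_j .$$

**Algorithm 2** Superlinear DRS with Restart

**Require:** $z_0\in\mathbb R^N$, $M=I$. For $j=1,2,\dots$:

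1. Set $y_j=z_{j-1}-Mr(z_{j-1})$.
2. Set $\hat z_j=y_j+(1-\frac1{2N})\rho_j\xi_j$, where $\xi_j$ is drawn independently and uniformly from $B(0,1)$.
3. **If** $\|r(\hat z_j)\|\le\rho_j$ and $\|\hat z_j-z_{j-1}\|\le j^{-2}$, set $z_j=\hat z_j$.
4. **Otherwise restart.** Run DRS from $z_{j-1}$ until the residual is at most $\rho_j/j$, and call the result $z_j$. Replace $M$ by the pseudoinverse of the difference matrix $D_{\rho_j}(z_j)$ of $r$.

An iteration without a restart uses one evaluation of $r$. Forming the difference matrix uses $N$ evaluations.

Suppose that $r$ has a zero $z^\star\in B(z_0,R)$. Then every restart terminates, and $\|r(z_j)\|\le\rho_j$ for $j\ge1$. By (1) and $\sum j^{-2}<2$, all $z_j$ and all inner DRS iterates lie in $B(z^\star,3R)$.

For the analysis, fix $n$ and put
$$\delta=\frac{\bar\eta_n}{12N\kappa}.$$
Call iteration $j$ *unlucky* if
$$\|y_j-z^\star\|\le\frac{\rho_j}{2N}\qquad\text{and}\qquad\|r(\hat z_j)-D_j(\hat z_j-z^\star)\|>\delta\rho_j .$$
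Let $U_n$ be the number of unlucky iterations among the first $n$.

**Lemma 5.** *If a zero $z^\star\in B(z_0,R)$ satisfies (6), then the number of restarts in the first $n$ iterations is at most*
$$1+\frac{2\sqrt N\kappa}{\delta}+\frac{\sum_j\beta_j^2+V_n}{\delta^2}+U_n .$$

*Proof.* Let $i<l\le n$ be consecutive restarts with $i\ge2\sqrt N\kappa/\delta$. In particular, $i\ge48$ and $i\ge\kappa$. We claim that at least one of the following holds:

- (a) $\beta_i>\delta$;
- (b) $\|D_j-D_i\|>\delta$ for some $i<j<l$;
- (c) some iteration $j$ with $i<j<l$ is unlucky.

Suppose that none holds, and write $\hat D=D_{\rho_i}(z_i)$. By (6), $\|z_i-z^\star\|\le\kappa\rho_i/i$. Hence
$$\|\hat D-D_i\|\le2\sqrt N\kappa/i\le\delta .$$
By (6) and the failure of (a), $s_{\min}(D_i)\ge1/\kappa-\delta$. Thus $s_{\min}(\hat D)\ge1/(2\kappa)$. Iterations $i+1,\dots,l$ therefore extrapolate with $M=\hat D^{-1}$, and $\|M\|\le2\kappa$.

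We show by induction that, for $i\le j<l$,
$$\|z_j-z^\star\|\le\rho_j,\qquad\|r(z_j)-\hat D(z_j-z^\star)\|\le3\delta\rho_j. \tag{11}$$
For $j=i$, this follows from $\|z_i-z^\star\|\le\kappa\rho_i/i$ and $\|\hat D\|\le\sqrt N$.

If (11) holds at $j$, then
$$\|y_{j+1}-z^\star\|=\big\|M\big(r(z_j)-\hat D(z_j-z^\star)\big)\big\|\le6\kappa\delta\rho_j\le\frac{\rho_{j+1}}{2N}.$$
It follows that
$$\|r(\hat z_{j+1})\|\le\|\hat z_{j+1}-z^\star\|\le\rho_{j+1},\qquad\|\hat z_{j+1}-z_j\|\le2^{1-j}\le(j+1)^{-2}.$$
So iteration $j+1$ is accepted. If $j+1<l$, it is not unlucky, and $\|D_{j+1}-\hat D\|\le2\delta$. This gives (11) at $j+1$.

Taking $j=l-1$ shows that iteration $l$ is accepted, a contradiction. This proves the claim.

Case (a) occurs at most $\delta^{-2}\sum\beta_j^2$ times. The intervals between restarts do not overlap, so (b) occurs at most $\delta^{-2}V_n$ times and (c) at most $U_n$ times. The remaining terms count the early restarts and the last one. □

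**Theorem 1.** *Under Assumption 1, the following holds outside an event of probability $p$, taken over $(a,c)$ and the $\xi_j$. If $r$ has a zero $z^\star\in B(z_0,R)$, then for every $n\ge1$,*
$$\|r(z_n)\|\le\rho_n,\qquad\|z_n-z^\star\|\le\frac{C\sqrt NR}{sp}\rho_n,$$
*and the first $n$ iterations of Algorithm 2 use at most*
$$n+CN^{13}\Big(\frac R{sp}\Big)^4\,\bar\eta_n^{-2}\,\ln^4\frac{2nNR}{sp\,\bar\eta_n} \tag{12}$$
*evaluations of $r$.*

*Proof.* Fix a perturbation outside the exceptional events of Lemmas 3 and 4. The residual bound holds by construction, and the distance bound follows from (6). Let $\Lambda$ denote the logarithm in (12).

Condition on the iterations before $j$. If $\|y_j-z^\star\|\le\rho_j/(2N)$, then $\hat z_j$ is uniform on a ball inside $B(z^\star,\rho_j)$. This ball has at least half the volume, because $(1-\frac1{2N})^N\ge\frac12$. By Markov's inequality, iteration $j$ is unlucky with conditional probability at most $2\alpha_j^2/\delta^2$. Consequently,
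$$\mathbb E\,e^{U_n}\le\exp\Big(4\delta^{-2}\sum_j\alpha_j^2\Big).$$
Outside an event of probability $\sum_np/n^2<2p$, we have for all $n$
$$U_n\le4\delta^{-2}\sum_j\alpha_j^2+\ln(n^2/p).$$
Lemmas 3 and 5 now bound the number of restarts by $CN^{11}\kappa^2\bar\eta_n^{-2}\Lambda^3$.

A restart at iteration $j$ begins within distance $\max(\kappa,R)\rho_{j-1}$ of $z^\star$. By (10) and $N\le\kappa^2$, it costs at most $C\kappa^2\Lambda$ evaluations. Multiplying gives (12). The total failure probability is at most $5p$, and we replace $p$ by $p/5$. □

Two choices of factors illustrate the bound.

- For $\eta_j=1/2$, residual $\varepsilon$ costs $\log_2(1/\varepsilon)$ evaluations plus a term that is polynomial in $NR/(sp)$ and $\log\log(1/\varepsilon)$. Neither the dimension nor the conditioning multiplies $\log(1/\varepsilon)$.
- For $\eta_j=\frac12j^{-\theta}$ with fixed $0<\theta<1/2$, residual $2^{-n}(n!)^{-\theta}$ costs at most $2n$ evaluations, once $n$ exceeds a polynomial in $NR/(sp)$ that depends on $\theta$.

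**Theorem 2.** *Let $H$ and $G$ be closed, proper and convex, let $\tau>0$, and take*
$$\eta_j=\min\Big\{\frac12,\ \frac{\ln^3(j+2)}{\sqrt j}\Big\}.$$
*For Lebesgue almost every solvable $(a,c)$, the following holds almost surely. The latest iterate $z$ completed within $k$ evaluations of $r$ satisfies*
$$\|r(z)\|+\|J_{\tau G}(z)-\lambda^\star\|\le k^{-(1/2-o(1))k},$$
*where $\lambda^\star$ solves Problem 1. The $o(1)$ term may depend on the problem and on the run.*

*Proof.* Apply Theorem 1 with $s=1$, all integers $R\ge1$, and a sequence $p\downarrow0$. Gaussian and Lebesgue measure have the same null sets. Thus, for almost every solvable $(a,c)$, the conclusions of Theorem 1 hold almost surely for some $R$ and $p$.

Since $\bar\eta_n^{-2}=O(n/\ln^6n)$, the cost (12) is $n+O(n/\ln^2n)$. Hence $k$ evaluations complete $(1-o(1))k$ iterations. Finally, $\ln(1/\rho_n)=(\frac12-o(1))n\ln n$, and $J_{\tau G}$ is nonexpansive. □

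In particular, residual $\varepsilon$ is reached within
$$(2+o(1))\,\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}$$
DRS steps. The leading constant does not depend on $N$, $H$, $G$ or $\tau$.

## 6 Optimality of the Rate

For the lower bound we take $H=0$ and a differentiable $G$. A *query* is a pair $(z,t)$ with $0\le t\le\tau$. Its answer is $\lambda=J_{tG}(z)$, together with $G(\lambda)$ and $\nabla G(\lambda)$.

The choice $t=0$ is an ordinary first-order query. The choice $t=\tau$ evaluates the DRS residual, which here equals $\tau(\nabla G(\lambda)-c)$. A method may choose its queries by any measurable, adaptive, randomized rule, and it may know $a$ and $c$.

**Theorem 3.** *For every $N$, $\tau$ and every such method, there is a convex $G\in C^1(\mathbb R^N)$ for which all $(a,c)$ are solvable and the following holds. For almost every $(a,c)$, almost surely, the answers $\lambda_1,\lambda_2,\dots$ satisfy*
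$$\min_{i\le k}\|\nabla G(\lambda_i)-c\|\ge k^{-(1/2+o(1))k}.$$

*Proof.* It suffices to treat $N=1$, since we can add $\frac12\|\cdot\|^2$ in the other coordinates. We construct a random $G$ and prove the bound almost surely for almost every $(a,c)$. Fubini's theorem then supplies a fixed $G$.

*Construction.* Put
$$\Delta_j=\frac1{2\sqrt j\,\ln(j+2)},\qquad m_j=\lceil\sqrt j\,\ln^4(j+2)\rceil,\qquad\ell_1=1,\quad\ell_{j+1}=\frac{\ell_j}{4m_j}.$$
The *cells of level $j$* are the closed intervals of the grid $\ell_j\mathbb Z$. Give each cell $I$ an independent variable $\zeta_I$, uniform on $[-1,1]$.

Let $W$ be continuous on $[0,1]$, with $W(0)=0$ and slopes $1,-1,-1,1$ on the four quarters. Then $W(1)=0$ and $\int W=0$.

Start from $S_0(g)=g$. On a cell $I=[x,x+\ell_j]$ of level $j$, the function $S_{j-1}$ has a constant slope $s_I>0$. Define there
$$S_j(g)=S_{j-1}(g)+s_I\Delta_j\zeta_I\ell_j\,W\big((g-x)/\ell_j\big).$$
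This multiplies slopes by $1\pm\Delta_j\zeta_I\in[\frac12,\frac32]$. Since $\ell_j\le4^{1-j}$, the $S_j$ converge uniformly to a continuous function $S$.

On each cell of level $j$, the functions $S$ and $S_{j-1}$ have the same endpoint values and the same integral. In particular, $S$ is strictly increasing and onto. Define $G$ by
$$G(S(g))=gS(g)-\int_0^gS .$$
Then $G$ is convex and $G'=S^{-1}$. The gradient returned by a query $(z,t)$ is the solution $g$ of $S(g)+tg=z$.

*Typical data.* Let $I_j$ be the cell of level $j$ containing $c$. Write $\zeta_j=\zeta_{I_j}$ and $s_j=s_{I_j}$. Let $W_j$ be the value of $W$ at the relative position of $c$ in $I_j$.

If $c$ is uniform on a cell of level 1, then $|W_j|$ is uniform on $[0,\frac14]$. Hence
$$\sum_j j^{-1}\Pr\{|W_j|<\ln^{-2}(j+2)\}<\infty .$$
By Kronecker's lemma, for almost every $c$ we have $|W_j|\ge\ln^{-2}(j+2)$ outside a set of indices of density zero. By Borel–Cantelli, almost every $c$ also satisfies
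$$\operatorname{dist}(c,\partial I_j)\ge\ell_j/j^2\qquad\text{for all large }j. \tag{13}$$

Fix such a $c$. The slope $s_j=\prod_{i<j}(1\pm\Delta_i\zeta_i)$ has signs determined by $c$. Because $\sum\Delta_i^2<\infty$, it converges almost surely to a positive limit.

*Progress of one query.* Let $\mathcal F_j$ be generated by $\zeta_1,\dots,\zeta_j$, the variables of all cells that do not contain $c$, and the randomness of the method. Let $T_j$ be the index of the first query whose gradient lies in $I_j$, with $T_j=\infty$ if there is none.

Outside the interior of $I_j$, both $S(g)$ and $\int_0^gS$ are $\mathcal F_{j-1}$-measurable. They determine whether a query has its gradient in $I_j$, and they determine the full answer when it does not. Thus $T_j$ and the query $(z,t)$ made at time $T_j$ are $\mathcal F_{j-1}$-measurable.

Consider the event $A_j=\{T_{j+1}=T_j<\infty\}$, which belongs to $\mathcal F_j$. It requires $z$ to lie in the image of $I_{j+1}$ under $g\mapsto S_j(g)+tg$. This implies
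$$|z-S_j(c)-tc|\le(\tfrac32s_j+\tau)\ell_{j+1}.$$
Given $\mathcal F_{j-1}$, the value $S_j(c)$ is uniform on an interval of length $2s_j\Delta_j\ell_j|W_j|$. Therefore
$$\Pr(A_j\mid\mathcal F_{j-1})\le\min\Big\{1,\ \frac{3/2+\tau/s_j}{2\ln^3(j+2)\,|W_j|}\Big\}.$$
The Cesàro means of the right side tend to zero almost surely. By the strong law for bounded martingale differences, only $o(n)$ of the events $A_1,\dots,A_n$ occur. Hence $T_n\ge(1-o(1))n$.

*Conclusion.* Fix $\epsilon>0$ and put $n=\lceil(1+\epsilon)k\rceil$. For large $k$, none of the first $k$ gradients lies in $I_n$. By (13), each differs from $c$ by at least
$$\ell_n/n^2=n^{-(1/2+o(1))n}.$$
Letting $\epsilon\downarrow0$ proves the theorem. □

## 7 Relation to Other Work

- **Superlinear methods.** Theorem 2 has the same exponent as the explicit quasi-Newton bounds of [12, 13]. It replaces their regularity hypotheses, and those of [9–11], by the exclusion of a null set of data. To our knowledge, it is the first explicit superlinear rate for generic perturbations of arbitrary convex functions.

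- **Random data.** The bounds in [16, 17] concern other random models and polyhedral problems. They multiply $\log(1/\varepsilon)$ by a polynomial, which Theorem 1 removes from the leading term. For smooth random functions of one variable, zeros can be found much faster [24]. Theorem 3 shows that random data alone does not give that speed.

- **Borrowed ideas.** The restart test comes from [1, 4], and reusing a difference Jacobian is classical [23]. Square sums of affine approximation errors are due to Dorronsoro [19]. The use of (5) to control dependence on the dimension follows Stein and Strömberg [25].

- **Scope.** Sections 3–5 use only (2), so they apply to any firmly nonexpansive residual with a Gaussian right-hand side. The results concern the perturbed problem and give no rate for a prescribed $(a,c)$. The powers in (12) have not been optimized. An accepted step needs $O(N^2)$ additional arithmetic, and a restart needs a matrix factorization. Theorem 3 does not cover unbounded step sizes. We report no numerical experiments.
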